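# THE QUADRATIC PRICE OF REDUCING OFFLINE REINFORCEMENT LEARNING TO CONVEX-LOSS MODEL FITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline Reinforcement Learning (Offline RL) with a realizable class of $e^n$ transition models needs about $Cn/\epsilon^2$ samples, at a fixed horizon and under single-policy concentrability $C$. The algorithms that attain this bound for general classes solve a nested pessimistic optimization. We study learners that can only *fit* models from the class and plan in the result, with known rewards and initial distribution. For Gaussian models whose means differ by a bounded amount, we introduce *Pessimism via Refitting* (PvR). It makes polynomially many calls to weighted maximum likelihood and to a planner, uses no value, density-ratio or policy class, and needs $\tilde O(Cn/\epsilon^2+Cn^2/\epsilon)$ samples. The quadratic term is unavoidable for black-box learners, even with an oracle that minimizes arbitrary convex losses. For a budget of $T$ oracle calls, from polynomial to nearly exponential, the minimax suboptimality is $\Theta(\min\{1,\sqrt{Cn/N}+Cn^2/(N\log T)\})$. For models that generate the next state bit by bit, least squares with real targets gives the same quadratic threshold at constant accuracy, while maximum likelihood alone needs $e^{\Omega(\sqrt n)}$ samples or calls.

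## 1 INTRODUCTION

Offline Reinforcement Learning (RL) has to choose a policy from data that may say nothing about most actions. The standard remedy is pessimism. Given a model class that contains the truth, one maximizes the worst return over all models that explain the data. This competes with every covered policy, and its sample complexity is linear in the log-cardinality $n$ of the class (Uehara & Sun, 2022). However, it nests a constrained search over models inside policy optimization, and the return is not convex in the model's predictions.

The paper *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset* seeks guarantees without nested optimization. Its algorithm, OSD-DICE, fits a model by maximum likelihood and then solves a single minimization over a second class, which must contain a regularized optimal value function. The sample complexity it states is of order $\epsilon^{-6}$. Since the model class is realizable, the second class is statistically redundant. This raises the question of whether it is computationally necessary. *Can offline RL be reduced to model fitting and planning alone, and how much data does the reduction cost?*

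We first give such a reduction. Pessimism via Refitting (PvR) rolls out its current policy in the fitted model, attaches perturbed labels to the visited state-action pairs, and fits again. The refitted models yield a penalty that accounts for the model error of the current policy and remains small for every covered policy. For Gaussian transitions, each refit is a weighted maximum likelihood problem. To our knowledge, this is the first polynomial reduction to fitting and planning that assumes only realizability and boundedness of a general finite model class, together with single-policy concentrability.

We then prove matching lower bounds for learners that reach the class only through an oracle. The table gives the number of samples needed for a small constant suboptimality. The horizon, the number of actions, the concentrability and the range of the models are constant, and the first two rows allow a large enough polynomial number of calls in $n$.

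| Access to the model class | Gaussian outcomes | Binary outcomes |
|---|---|---|
| Weighted maximum likelihood | $\tilde\Theta(n^2)$ | superpolynomial |
| Least squares with real targets, or any convex loss | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ |
| Unrestricted | $\Theta(n)$ | $\Theta(n)$ |

For discrete models, maximum likelihood therefore has to be supplemented, as it is in OSD-DICE. Convex losses on the model class are a sufficient supplement, but they square the sample complexity.

## 2 RELATED WORK

One line of model-based methods optimizes against an adversarial model. CPPO (Uehara & Sun, 2022) and ARMOR (Bhardwaj et al., 2023) attain the $\sqrt{Cn/N}$ rate when the pessimistic problem is solved globally. RAMBO (Rigter et al., 2022) approaches that problem by gradient steps. Another line penalizes pointwise uncertainty, estimated by ensembles (Kidambi et al., 2020; Yu et al., 2020) or confidence widths (Jin et al., 2021; Di et al., 2024). For a general class the width can be constant at every unseen point, so concentrability alone does not control such penalties.

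Other methods rely on different function classes. Primal-dual methods model values and density ratios (Lee et al., 2021; Zhan et al., 2022). Value-based methods typically assume Bellman completeness (Xie et al., 2021); see Liu et al. (2026) for recent limits. Wang et al. (2024) give oracle-efficient pessimism for contextual bandits with a known logging policy. In online learning and RL, there are both reductions to estimation oracles (Hu et al., 2026) and separations from them (Hazan & Koren, 2016; Golowich et al., 2024).

Several of our ingredients have precedents. Playing a no-regret policy against a pessimistic critic comes from Xie et al. (2021). Exploring a confidence set by regression on artificial examples appears in Foster et al. (2018). Goldwasser et al. (2020) detect covariate shift by training classifiers to disagree on test points. Regression on perturbed targets is used for exploration by Osband et al. (2016) and for risk estimation by Wainwright (2025). The geometry behind our gap is the difficulty of approximating the diameter of a convex body from an oracle (Bárány & Füredi, 1987; Brieden et al., 1998). We show that this difficulty enters offline RL through a second-order term, and that no black-box convex-loss learner avoids it.

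## 3 BACKGROUND

**Markov decision process.** We consider horizon $H$, a standard Borel state space $\mathcal S$ and a finite action space $\mathcal A$, and write $x=(s,a)$. An episode starts at $s_1\sim\rho$. At step $h$, the pair $x_h$ produces an observed *outcome* $y_h$ with mean $f^*(x_h)$, and the next state is $s_{h+1}=\phi(x_h,y_h)$. The trajectory has return $R\in[0,1]$, such as a normalized sum of rewards. The learner knows $\rho$, $\phi$ and the function $R$.

Policies may be randomized and history dependent. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the trajectory law and its expectation, and $J(\pi)=\mathbb E^\pi R$. An optimal policy is denoted by $\pi^*$.

**Transition models.** In a *Gaussian model*, $y\sim\mathcal N(f(x),I_d)$. Taking $\phi(x,y)=y$ gives nonlinear dynamics with additive noise. In a *binary model*, $y\in\{\pm1\}$ has mean $f(x)\in[-1,1]$.

Any MDP on $\{\pm1\}^L$ becomes a binary model of horizon $HL$ when the next state is generated one bit at a time. Keeping one random bit position, with its prefix, from each logged transition preserves concentrability.

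**Offline reinforcement learning.** The dataset consists of $N$ i.i.d. pairs $(x_i,y_i)$, where $x_i\sim\mu$ and $\mu$ is unknown. Let $d^\pi$ be the average of the laws of $x_1,\dots,x_H$ under $\pi$. The concentrability $C^\pi\in[1,\infty]$ is the least $C$ with $d^\pi\le C\mu$. We write
$$\|v\|_\mu^2=\mathbb E_\mu\|v(x)\|^2,\qquad \|v\|_N^2=\frac1N\sum_i\|v(x_i)\|^2 .$$
The Hellinger distance is given by $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and satisfies $\mathrm{TV}\le D_H\le\sqrt{\mathrm{KL}}$.

**Oracles.** The learner accesses the model class $\mathcal F$ only by submitting an objective and receiving an exact minimizer in $\mathcal F$.

- The *likelihood oracle* accepts a negative log-likelihood on any finite set of inputs and outcomes, with nonnegative weights.
- The *regression oracle* accepts $\sum_jw_j\|f(x_j)-y_j\|^2$, with $w_j\ge0$ and real targets. For Gaussian models it coincides with the likelihood oracle.
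- The *convex oracle* accepts any convex, or even quasi-convex, functional of $f$. It contains the other two. The class itself need not be convex.

Ties are broken by a fixed order on $\mathcal F$ that is part of the instance. Our upper bounds hold for any tie-breaking. All learners are assumed measurable.

Planning is needed even when $|\mathcal F|=1$, so we treat it as a separate subroutine. Let $\widehat{\mathbb P}^\pi$ and $\widehat{\mathbb E}^\pi$ refer to a fitted model $\hat f$. Given a trajectory payoff $G$ and a tolerance, the *planner* approximately maximizes $\widehat{\mathbb E}^\pi G+\mathcal H(\pi)$. Here $\mathcal H(\pi)=-\widehat{\mathbb E}^\pi\sum_h\log\pi(a_h\mid o_h)$, and $o_h$ is the history before action $a_h$. Our lower bounds allow unlimited computation, and hence any planner.

## 4 METHOD

Section 4.1 splits the effect of model error into a linear and a quadratic term. Section 4.2 controls both by refitting and states the guarantees. Section 4.3 gives the lower bounds. The theorems are proved in Appendix A.

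### 4.1 A LOWER BOUND ON THE RETURN

Let $\hat f$ be the maximum likelihood estimate, and set $\Delta_f=f-\hat f$ and $\Delta^*=\Delta_{f^*}$. For a function $v$ of $x$, define the trajectory statistics
$$Z_v=\sum_{h=1}^H\langle v(x_h),\,y_h-\hat f(x_h)\rangle,\qquad U_v=\sum_{h=1}^H\|v(x_h)\|^2 .$$
In a Gaussian model, $d\mathbb P^\pi/d\widehat{\mathbb P}^\pi=\exp(Z_{\Delta^*}-U_{\Delta^*}/2)$. Since $e^z\ge1+z$ and $0\le R\le1$, every policy satisfies
$$J(\pi)\ \ge\ \widehat{\mathbb E}^\pi\big[R(1+Z_{\Delta^*})-U_{\Delta^*}\big].\tag{1}$$

The expectation is taken in the fitted model, so $\Delta^*$ is the only unknown. The worst case of the linear term can be found by regression. Finding the worst case of the quadratic term is a convex *maximization*, which we approximate with random linear objectives.

### 4.2 PVR METHOD

Let $n$ and $B$ be the bounds in Assumptions 1 and 2 below, and let $\delta\in(0,1)$. For a parameter $q\in[1,\iota]$ and a large absolute constant $c_0$, set
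$$\iota=n+\log\frac{8NHB\log(e|\mathcal A|)}{\delta},\qquad\beta=\frac{16B^2\iota}{N},\qquad\kappa=\frac{c_0\iota}{q}.$$
We rescale each deviation according to its size on the data:
$$v_f=\frac{4\beta\,\Delta_f}{\|\Delta_f\|_N^2+\beta},\qquad\mathcal U=\{v_f:f\in\mathcal F\}.$$

The subroutine $\mathrm{Probe}(\ell)$ takes a linear functional $\ell(v)=\sum_{j=1}^{r}\langle c_j,v(\tilde x_j)\rangle$. Let $\omega=\beta/(2B^2r)$. For each $z$ in a geometric grid, it calls the regression oracle on

- the inputs $x_i$, with targets $\hat f(x_i)$ and weights $1/N$;
- the inputs $\tilde x_j$, with targets $\hat f(\tilde x_j)+\beta c_j/(z\omega)$ and weights $\omega$.

Among $0$ and the functions $v_f$ given by the answers, it returns the one with the largest $\ell$. Algorithm 1 uses this subroutine for both terms of (1). The grid and the parameters $K,\eta,m,M$ are specified in Appendix A.1.

---

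**Algorithm 1** PvR

**Inputs:** Dataset, oracles for $\mathcal F$, parameter $q$.

Compute the maximum likelihood estimate $\hat f$. For $t=1,\dots,K$:

1. Obtain $\pi_t$ from the planner, with payoff $\eta\sum_{t'<t}G_{t'}$.
2. Draw $m$ trajectories of $\pi_t$ in the fitted model. Let $x_h^j$ be their state-action pairs and $\mathbb E_m$ their empirical mean.
3. Set $v_t=\mathrm{Probe}(v\mapsto-\mathbb E_m[RZ_v])$.
4. For $i=1,\dots,M$, run $\mathrm{Probe}(W_i)$, where $W_i(v)=m^{-1/2}\sum_{j,h}\langle g^{ij}_h,v(x^j_h)\rangle$ and the $g^{ij}_h$ are fresh standard Gaussians. Let $u_t$ be the output $u$ with the largest $\mathbb E_mU_u$.
5. Set $G_t=R(1+Z_{v_t})-\kappa U_{u_t}$.

**Return:** The policy $\hat\pi$ that follows a uniformly chosen $\pi_t$ for the whole episode.

---

For binary models and a target accuracy $\epsilon$, we skip step 3 and use $G_t=R-(H/\epsilon)\kappa U_{u_t}$.

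#### 4.2.1 THEORETICAL RESULTS FOR PVR

**Assumption 1.** *(Realizability) $f^*\in\mathcal F$ and $|\mathcal F|\le e^n$, with $n$ known.*

**Assumption 2.** *(Boundedness) $\|f(x)-f'(x)\|\le B$ for all $f,f'\in\mathcal F$ and all $x$, with $B\ge1$ known. For binary models we take $B=2$.*

**Theorem 1** (Gaussian models). *Under Assumptions 1 and 2, PvR makes $e^q\,\mathrm{poly}(N,H,B,\iota,\log|\mathcal A|)$ calls to the likelihood oracle. It also makes polynomially many planner calls, with inverse-polynomial tolerance. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)=O\!\left(HB^2\sqrt{\frac{C^\pi\iota}{N}}+H^2B^4\,\frac{C^\pi\iota^2}{qN}\right).$$

**Remark 1.** For $q=1$ and fixed $H$ and $B$, the sample complexity is $\tilde O(C^\pi n/\epsilon^2+C^\pi n^2/\epsilon)$. The algorithm needs neither $C^\pi$ nor the behavior policy.

**Theorem 2** (Binary models). *Let Assumption 1 hold and let $\epsilon\in[1/N,1]$. The binary version of PvR makes one likelihood call, $e^q\,\mathrm{poly}(N,H,\iota,\log|\mathcal A|)$ regression calls, and polynomially many planner calls. There is an absolute constant $c$ such that, with probability at least $1-\delta$, we have $J(\pi)-J(\hat\pi)\le\epsilon$ for every $\pi$ with*
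$$N\ge c\,H^4C^\pi\iota^2/(q\epsilon^2).$$

### 4.3 LOWER BOUNDS FOR MODEL FITTING

All hard instances below have $H=2$, three actions, scalar outcomes and $B=2$. Their data distribution is the occupancy of a behavior policy.

#### 4.3.1 ARBITRARY CONVEX LOSSES

**Theorem 3** (Quadratic lower bound). *There is an absolute constant $c>0$ such that the following holds for both Gaussian and binary models. Let $n\ge2$ and $N\ge1$ be integers, let $C\ge2$, and let $2\le T\le\exp(cn/\log n)$. For every randomized learner that makes at most $T$ calls to the convex oracle, there is an instance satisfying Assumptions 1 and 2 and $C^{\pi^*}\le C$ on which*
$$J(\pi^*)-\mathbb EJ(\hat\pi)\ \ge\ c\min\left\{1,\ \sqrt{\frac{Cn}{N}}+\frac{Cn^2}{N\log T}\right\}.$$
*Without the last term, the bound holds for learners with unrestricted access to $\mathcal F$.*

**Corollary 4** (Trade-off between calls and samples). *Consider Gaussian models under Assumptions 1 and 2, with fixed upper bounds $H\ge2$, $B\ge2$ and $|\mathcal A|\ge3$, and with $C^{\pi^*}\le C$ for some $C\ge2$. There is a constant $c'$ such that, for $(Nn)^{c'}\le T\le\exp(cn/\log n)$ and $n\ge2$, the minimax expected suboptimality with $T$ calls is*
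$$\Theta\!\left(\min\left\{1,\ \sqrt{\frac{Cn}{N}}+\frac{Cn^2}{N\log T}\right\}\right).$$
*This holds for both the likelihood oracle and the convex oracle.*

#### 4.3.2 FITTING WITH VALID LABELS

For binary models, PvR uses regression targets outside $[-1,1]$. The next theorem shows that it has to.

**Theorem 5** (Maximum likelihood is not enough). *Consider a randomized learner for binary models that uses $N$ samples and at most $T\ge1$ calls. Each call goes either to the likelihood oracle or to the regression oracle with targets in $[-1,1]$. There is a realizable instance with $C^{\pi^*}=1$ and $\log|\mathcal F|=O(\log(2N)\log(2T))$ on which $J(\pi^*)-\mathbb EJ(\hat\pi)\ge1/6$. Consequently, suboptimality below $1/6$ for all classes of size at most $e^n$ requires $\max(N,T)\ge e^{\Omega(\sqrt n)}$.*

**Remark 2.** Theorem 5 covers bootstrap ensembles of exact likelihood maximizers, as well as adaptive reweighting and synthetic data. Both lower bounds concern black-box access to $\mathcal F$. They do not restrict learners that exploit the structure of a particular class or that receive further function classes.

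## 5 CONCLUSION AND FUTURE WORK

For finite realizable classes of bounded Gaussian models or binary models, offline RL under single-policy concentrability reduces to model fitting and planning. At constant accuracy, every polynomial black-box reduction based on convex losses squares the dependence on model complexity, up to a logarithm. For Gaussian models we determined the trade-off between calls and samples up to constants. The optimal dependence on $H$ and $B$ remains open, as do the optimal dependence on $\epsilon$ for binary models and the effect of misspecification.

## A PROOFS

### A.1 PROOF OF THEOREM 1

The four lemmas in this section apply to both model families. Put $\lambda=1$ for Gaussian models and $\lambda=H/\epsilon\le HN$ for binary models. Set
$$\Gamma=21\lambda\kappa HB^2,\qquad\eta=\frac1{N\Gamma^2},\qquad K=\lceil N^2\Gamma^2H\log(e|\mathcal A|)\rceil,$$
$$M=\Big\lceil6e^q\log\frac{8K}\delta\Big\rceil,\qquad\iota'=n+\log\frac{16KM}{\delta},\qquad m=\lceil c_1N^2H^2B^4\iota'\rceil,$$
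where $c_1$ is a large absolute constant. The planner's tolerance is $\eta^2\Gamma^2$. With $z_{\max}=2B\sqrt{H\iota'}$, the grid in Probe is $\{2^j/N:0\le j\le\lceil\log_2(Nz_{\max})\rceil\}$.

These choices give the stated numbers of calls. Since $q\le\iota$, we have $\iota'=O(\iota+\log c_0)$. We can therefore fix $c_0$ so that
$$\kappa\ge\max\{1,\,4\iota'/q\}.\tag{2}$$
Every $v\in\mathcal U\cup\{\Delta^*\}$ satisfies $\|v(x)\|\le4B$, and hence $U_v\le16HB^2$.

**Lemma 1.** *With probability at least $1-\delta/2$,*
$$\|\Delta^*\|_N^2\le\beta/2,\qquad\|\Delta^*\|_\mu^2\le2\beta,\qquad\|v\|_\mu^2\le32\beta\quad\text{for all }v\in\mathcal U.$$
*For binary models, the same event gives $\mathbb E_\mu D_{\hat f}^2(x)\le2\iota/N$. Here $D_f(x)$ is the Hellinger distance between the outcome laws of $f$ and $f^*$ at $x$.*

*Proof.* In the Gaussian case, write $\xi_i=y_i-f^*(x_i)$. Condition on the inputs and take a union bound over $\mathcal F$. Except with probability $e^{n-\iota}\le\delta/8$, the optimality of $\hat f$ gives
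$$\|\Delta^*\|_N^2\le\frac2N\sum_i\langle\xi_i,\hat f(x_i)-f^*(x_i)\rangle\le2\|\Delta^*\|_N\sqrt{2\iota/N}.$$
Thus $\|\Delta^*\|_N^2\le8\iota/N\le\beta/2$.

In the binary case, apply Markov's inequality to the square root of the likelihood ratio. Given the inputs, $f$ has likelihood at least that of $f^*$ with probability at most $\exp(-\frac12\sum_iD_f^2(x_i))$. Unconditionally, this probability is at most $\exp(-\frac N2\mathbb E_\mu D_f^2)$. So, except with probability $\delta/4$, the empirical and population means of $D_{\hat f}^2$ are both at most $2\iota/N$. Since $|\Delta^*|\le2D_{\hat f}$, we again get $\|\Delta^*\|_N^2\le8\iota/N$.

Any random variable $V\in[0,B^2]$ satisfies $\mathbb Ee^{-V/B^2}\le e^{-\mathbb EV/(2B^2)}$. Chernoff's bound and a union bound over pairs then show that, except with probability $e^{2n-2\iota}\le\delta/8$,
$$\|f-f'\|_\mu^2\le2\|f-f'\|_N^2+\beta/4\qquad\text{for all }f,f'\in\mathcal F.$$
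Taking $f'=\hat f$ gives $\|\Delta^*\|_\mu^2\le2\beta$ and $\|v_f\|_\mu^2\le32\beta^2/(\|\Delta_f\|_N^2+\beta)\le32\beta$. ∎

From now on we fix a dataset in this event. This also fixes $\mathcal U$.

**Lemma 2.** *If $\ell(\Delta^*)\le z_{\max}$, then $v=\mathrm{Probe}(\ell)$ lies in $\mathcal U$ and satisfies $\ell(v)\ge\ell(\Delta^*)-1/N$.*

*Proof.* If $\ell(\Delta^*)<1/N$, the candidate $0=v_{\hat f}$ suffices. Otherwise some grid point has $z\le\ell(\Delta^*)\le2z$. Up to a constant, the objective of that call is
$$\|\Delta_f\|_N^2+\omega\sum_j\|\Delta_f(\tilde x_j)\|^2-\frac{2\beta}{z}\,\ell(\Delta_f).$$
The middle term lies in $[0,\beta/2]$. The value at $f^*$ is therefore at most $\beta/2+\beta/2-2\beta=-\beta$. Hence the minimizer $f$ satisfies $(2\beta/z)\ell(\Delta_f)\ge\|\Delta_f\|_N^2+\beta$. By linearity, $\ell(v_f)\ge2z\ge\ell(\Delta^*)$. ∎

**Lemma 3.** *With probability at least $1-\delta/2$, every round satisfies*
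$$\widehat{\mathbb E}^{\pi_t}U_{\Delta^*}\le\kappa\,\widehat{\mathbb E}^{\pi_t}U_{u_t}+4\kappa/N\tag{3}$$
*and, for Gaussian models,*
$$\widehat{\mathbb E}^{\pi_t}[RZ_{v_t}]\le\widehat{\mathbb E}^{\pi_t}[RZ_{\Delta^*}]+3/N.\tag{4}$$

*Proof.* Condition on the past and let $\mathcal U'=\mathcal U\cup\{\Delta^*\}$. We claim that each of the following events fails with probability at most $\delta/(8K)$.

(a) For all $v\in\mathcal U'$, the empirical mean of $U_v$ is within $1/N$ of its expectation. For Gaussian models, the same holds for $RZ_v$.

(b) For all $i$ and all $v\in\mathcal U'$, $W_i(v)\le\sqrt{2\iota'\,\mathbb E_mU_v}$.

(c) For some $i$, $W_i(\Delta^*)\ge\sqrt{q\,\mathbb E_mU_{\Delta^*}}$.

For (a), recall that $U_v\le16HB^2$. In the Gaussian case, $Z_v$ is a sum of $H$ conditionally centered Gaussian increments of variance at most $16B^2$. Since $|RZ_v|\le|Z_v|$, the variable $RZ_v$ has sub-Gaussian norm $O(B\sqrt H)$. Hoeffding's inequality and a union bound now apply.

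Given the rollouts, $W_i(v)\sim\mathcal N(0,\mathbb E_mU_v)$, independently over $i$. A union bound gives (b). For (c), we use the choice of $M$ and the bound
$$\Pr\big(\mathcal N(0,1)\ge\sqrt q\big)\ge\frac{e^{-q/2}}{2\sqrt{2\pi q}}\ge\frac{e^{-q}}6\qquad(q\ge1).$$

Suppose that all three events hold. By (b), $W_i(\Delta^*)\le z_{\max}$, so Lemma 2 applies. For the index $i$ in (c) and $u=\mathrm{Probe}(W_i)$,
$$\sqrt{q\,\mathbb E_mU_{\Delta^*}}\le W_i(u)+1/N\le\sqrt{2\iota'\,\mathbb E_mU_{u_t}}+1/N.$$
Squaring and using (2) gives $\mathbb E_mU_{\Delta^*}\le\kappa\,\mathbb E_mU_{u_t}+2/N$. Together with (a), this proves (3).

For Gaussian models, $\widehat{\mathbb E}^\pi Z_v^2=\widehat{\mathbb E}^\pi U_v$ for every $\pi$. Hence $|\mathbb E_m[RZ_{\Delta^*}]|\le B\sqrt H+1/N\le z_{\max}$. Lemma 2 and two uses of (a) give (4). ∎

The last lemma is the usual analysis of follow-the-regularized-leader, with the causal entropy of Ziebart et al. (2010) as regularizer.

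**Lemma 4.** *For every policy $\pi$, $\ \frac1K\sum_t\big(\widehat{\mathbb E}^\pi G_t-\widehat{\mathbb E}^{\pi_t}G_t\big)\le4/N$.*

*Proof.* Every policy satisfies $(\widehat{\mathbb E}^\pi G_t^2)^{1/2}\le1+4B\sqrt H+16\lambda\kappa HB^2\le\Gamma$. By the Cauchy–Schwarz inequality,
$$|\widehat{\mathbb E}^\pi G_t-\widehat{\mathbb E}^{\pi'}G_t|\le2\Gamma D_H(\widehat{\mathbb P}^\pi,\widehat{\mathbb P}^{\pi'})\le2\Gamma\sqrt{\mathrm{KL}(\widehat{\mathbb P}^\pi\|\widehat{\mathbb P}^{\pi'})}.\tag{5}$$

Let $\Psi_t(\pi)$ be the planner's objective in round $t$. Starting from $V_{H+1}=\eta\sum_{t'<t}G_{t'}$, define on histories
$$Q_h(o,a)=\widehat{\mathbb E}[V_{h+1}\mid o,a],\qquad V_h(o)=\log\sum_ae^{Q_h(o,a)},\qquad\pi_t^\circ(a\mid o)=e^{Q_h(o,a)-V_h(o)}.$$
Telescoping $\widehat{\mathbb E}^\pi\sum_h\log\pi_t^\circ(a_h\mid o_h)$ gives
$$\Psi_t(\pi)=\Psi_t^*-\mathrm{KL}(\widehat{\mathbb P}^\pi\|\widehat{\mathbb P}^{\pi_t^\circ}),\qquad\Psi_t^*:=\mathbb E_\rho V_1=\max_\pi\Psi_t(\pi).\tag{6}$$

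By (5), (6) and the inequality $2\eta\Gamma z-z^2\le\eta^2\Gamma^2$,
$$\Psi_{t+1}^*\le\Psi_t^*+\eta\,\widehat{\mathbb E}^{\pi_t^\circ}G_t+\eta^2\Gamma^2.$$
The planner's tolerance, with (5) and (6), gives $\widehat{\mathbb E}^{\pi_t^\circ}G_t\le\widehat{\mathbb E}^{\pi_t}G_t+2\eta\Gamma^2$. Finally, $\Psi_1^*=H\log|\mathcal A|$ and $\Psi_{K+1}^*\ge\eta\sum_t\widehat{\mathbb E}^\pi G_t$. The average regret is thus at most $H\log|\mathcal A|/(\eta K)+3\eta\Gamma^2\le4/N$. ∎

*Proof of Theorem 1.* By (1), (3) and (4), the payoff is pessimistic for the current policy:
$$J(\pi_t)\ge\widehat{\mathbb E}^{\pi_t}G_t-7\kappa/N.\tag{7}$$

Fix $\pi$, and write $C=C^\pi$ and $D=D_H(\mathbb P^\pi,\widehat{\mathbb P}^\pi)$. Any two densities satisfy $\hat p\le2p+2(\sqrt p-\sqrt{\hat p})^2$. By Lemma 1, every $v\in\mathcal U$ therefore satisfies, in either model family,
$$\widehat{\mathbb E}^\pi U_v\le2\,\mathbb E^\pi U_v+32HB^2D^2\le64HC\beta+32HB^2D^2.\tag{8}$$
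For Gaussian models, $D^2\le\mathrm{KL}(\mathbb P^\pi\|\widehat{\mathbb P}^\pi)=\frac12\mathbb E^\pi U_{\Delta^*}\le HC\beta$. So (8) is at most $96H^2B^2C\beta$.

We also have $|\widehat{\mathbb E}^\pi R-J(\pi)|\le D$ and $|\widehat{\mathbb E}^\pi[RZ_v]|\le(\widehat{\mathbb E}^\pi U_v)^{1/2}$. It follows that
$$\widehat{\mathbb E}^\pi G_t\ge J(\pi)-11HB\sqrt{C\beta}-96\kappa H^2B^2C\beta.\tag{9}$$
Averaging (7) and (9) over $t$ and applying Lemma 4 yields
$$J(\pi)-J(\hat\pi)\le11HB\sqrt{C\beta}+96\kappa H^2B^2C\beta+11\kappa/N.$$
Substituting $\beta$ and $\kappa$ completes the proof. ∎

### A.2 PROOF OF THEOREM 2

Couple the true and fitted models until their outcomes first differ. Using $|a|/2\le\lambda a^2+1/(16\lambda)$ and (3), we get
$$J(\pi_t)\ge\widehat{\mathbb E}^{\pi_t}\Big[R-\frac12\sum_h|\Delta^*(x_h)|\Big]\ge\widehat{\mathbb E}^{\pi_t}G_t-\frac{\epsilon}{16}-\frac{4\lambda\kappa}{N}.$$

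For a comparator $\pi$, consider the hybrid laws that use $f^*$ for the first $h$ steps and $\hat f$ afterwards. Consecutive hybrids have squared Hellinger distance $\mathbb E^\pi D_{\hat f}^2(x_h)$. The triangle inequality and Lemma 1 give
$$D_H^2(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le H\sum_h\mathbb E^\pi D_{\hat f}^2(x_h)\le2H^2C^\pi\iota/N.$$
Then (8) gives $\widehat{\mathbb E}^\pi U_{u_t}=O(H^3C^\pi\iota/N)$. By Lemma 4,
$$J(\pi)-J(\hat\pi)\le\frac\epsilon{16}+H\sqrt{\frac{2C^\pi\iota}{N}}+O\!\left(\frac{H^4C^\pi\iota^2}{q\epsilon N}\right).$$
Since $q\le\iota$, this is at most $\epsilon$ under the stated condition on $N$. ∎

### A.3 PROOF OF THEOREM 3

**The family of MDPs.** The initial state is a context $i\in[D]$, each with probability $p/D$, or a null state with probability $1-p$. The actions are $0$, $1$ and *quit*. The second state records the initial state, the first action and the first outcome. The second action has no effect, and our behavior and optimal policies always take action $0$ there.

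A vector $\theta\in[-1,1]^{[D]\times\{0,1\}}$ defines a model $f_\theta$. After action $a\in\{0,1\}$ in context $i$, both outcomes have mean $\theta_{i,a}$, and $R=\mathbf 1\{y_1y_2<0\}$. After *quit*, or from the null state, both means are $0$ and $R=0$.

The value of action $a$ is $(1-\theta_{i,a}^2)/2$ for binary outcomes. For Gaussian outcomes it is $2\Phi(\theta_{i,a})\Phi(-\theta_{i,a})$, where $\Phi$ is the normal distribution function. Both values strictly decrease in $|\theta_{i,a}|$. The map $\theta\mapsto f_\theta$ is linear, so every query is quasi-convex in $\theta$.

Draw $b\in\{0,1\}^D$ and $\sigma\in\{\pm1\}^D$ uniformly and independently. In context $i$, the behavior policy plays $b_i$ with probability $1/C$ and quits otherwise. In the null state it quits. Call an episode *informative* if it plays some $b_i$. We give the learner $N$ whole episodes, from which it can simulate $N$ samples from $\mu$.

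**Parameters and prior.** Let
$$q=\log(40T),\qquad\alpha=\frac{16q}{n},\qquad D=n^2,\qquad p=\min\Big\{1,\frac{Cn^2}{10^4qN}\Big\}.$$
The expected number of informative episodes is $N'=Np/C\le n^2/(10^4q)$. Since $q\le7\log T$, a small enough $c$ ensures that $q\le n/16$ and that $n$ exceeds any required absolute constant.

Let $\gamma=\mathcal N(0,\alpha I_{2D})$ and draw $X\sim\gamma$. Define $Y_{i,b_i}=0$ and $Y_{i,1-b_i}=\sigma_i/2$. The true parameter is $\theta^*=X+Y$.

Call the draw *valid* if $\|X\|_\infty\le1/8$. It is invalid with probability at most $4n^2e^{-n/(2048q)}\le1/20$. To define the data on every draw, we clip $X$ to $[-1/8,1/8]$ when generating outcomes. On a valid draw, playing $b_i$ is optimal and has concentrability at most $C$. Any other action in context $i$ loses at least an absolute constant $g>0$.

Independently, draw $\lfloor e^n\rfloor-2$ *decoys* from $\gamma$, and add the zero vector as another decoy. The class $\mathcal F$ lists the decoys that lie in $[-1,1]^{2D}$, followed by $\theta^*$.

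The *decoy run* is the execution of the learner in which the oracle ignores $\theta^*$. Let $F_t$ be its $t$-th query and $\theta^t$ the answer, and define
$$\mathcal K_t=\{\theta\in[-1,1]^{2D}:F_t(\theta)<F_t(\theta^t)\}.$$
This set is convex and contains no decoy. On a valid draw, the real run equals the decoy run unless $\theta^*\in\mathcal K_t$ for some $t$.

**Step 1: each $\mathcal K_t$ has small Gaussian measure.** We use the sample compression argument of Littlestone & Warmuth (1986). Fix the data and the learner's random seed, which are independent of the decoys.

Each sequence of $t\le T$ decoy indices, treated as the oracle's answers, determines a candidate for $\mathcal K_t$. Condition on the decoys in that sequence. If the candidate has measure above $e^{-n/2}$, the other decoys all miss it with probability at most $\exp(-(\lfloor e^n\rfloor-2-T)e^{-n/2})$.

There are at most $Te^{nT}$ sequences, and $T\le e^{n/16}$. A union bound shows that, except with probability $1/20$,
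$$\gamma(\mathcal K_t)\le e^{-n/2}\quad\text{for all }t.\tag{10}$$

**Step 2: shifting by $Y$ keeps the measure small.** Define
$$E_t=\{y:\gamma(\mathcal K_t-y)\ge e^{-q-n/8}\}.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $y\mapsto\gamma(\mathcal K_t-y)$ is log-concave, and $E_t$ is convex. By the Cauchy–Schwarz inequality,
$$\gamma(\mathcal K_t-y)^2=\Big(\int_{\mathcal K_t}e^{\langle\theta,y\rangle/\alpha-\|y\|^2/(2\alpha)}\,\gamma(d\theta)\Big)^2\le\gamma(\mathcal K_t)\,e^{\|y\|^2/\alpha}.$$

Under (10), every $y\in E_t$ therefore satisfies $\|y\|^2\ge\alpha(n/4-2q)\ge2q$. By convexity, $E_t$ lies in a half-space $\{y:\langle u,y\rangle\ge\sqrt{2q}\}$ with $\|u\|=1$.

The signs $\sigma$ are independent of $b$, the data, the decoys and the seed. Hoeffding's inequality gives
$$\Pr\big(Y\in E_t\text{ and (10) holds}\big)\le e^{-q}.\tag{11}$$

**Step 3: the data reveal little about $X$.** Let $\mathbb Q$ be the joint law in which the informative outcomes have mean zero and everything else is unchanged. Let $\Lambda$ be the density of the true joint law with respect to $\mathbb Q$.

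In either model family, the outcome law with mean $a$ has KL divergence at most $a^2$ from the law with mean zero. Hence $\mathbb E\log\Lambda\le2N'\alpha$, and $\mathbb E(\log\Lambda)_+\le2N'\alpha+1$. Markov's inequality gives
$$\Pr(\Lambda>e^{n/8})\le8(2N'\alpha+1)/n\le1/20.$$

Under $\mathbb Q$, the vector $X\sim\gamma$ is independent of $(Y,\mathcal K_t)$. By the definition of $E_t$,
$$\Pr\big(\theta^*\in\mathcal K_t,\ Y\notin E_t,\ \Lambda\le e^{n/8}\big)\le e^{n/8}\,\mathbb Q(X\in\mathcal K_t-Y,\ Y\notin E_t)\le e^{-q}.\tag{12}$$

Summed over $t$, the bounds (11) and (12) contribute $2Te^{-q}=1/20$. Adding the three other failure probabilities, we find that with probability at least $4/5$ the draw is valid and the two runs agree.

**Step 4: the decoy run has to guess.** A given context has an informative episode with probability at most $N'/D\le1/20$. If it has none, $b_i$ is uniform and independent of the decoy run.

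Average over contexts the probability that the output of the decoy run does not play $b_i$. This average has expectation at least $19/40$. Restricted to the event of Step 3, its expectation is at least $19/40-1/5>1/4$. Hence some valid instance has expected suboptimality at least
$$gp/4=\Omega\big(\min\{1,Cn^2/(N\log T)\}\big).$$

**Step 5: the statistical term.** This is the standard Assouad argument. Take $D=n$ and $p=1$, and let $R=\mathbf 1\{y_1>0\}$ after actions $0$ and $1$. Put $\zeta=\frac15\min\{1,\sqrt{Cn/N}\}$, $\theta_{i,b_i}=\zeta$ and $\theta_{i,1-b_i}=-\zeta$. The class consists of all $2^n$ such models in a fixed order, so access to it reveals nothing about $b$. The behavior policy plays each of $0$ and $1$ with probability $1/C$ and quits otherwise.

Flipping one bit $b_i$ changes the data law by KL divergence at most
$$N\cdot\frac{2}{Cn}\cdot2\cdot3\zeta^2\le\frac12,$$
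and hence by total variation at most $1/2$. For uniform $b$, every learner therefore errs in each context with probability at least $1/4$. Each error costs at least $\zeta/2$, so some instance has expected suboptimality at least $\zeta/8$.

Taking the harder of the two constructions proves the theorem. ∎

### A.4 PROOF OF COROLLARY 4

Theorem 3 gives the lower bound. For the upper bound, apply Theorem 1 with $\delta=1/(2N)$ and $q=\frac12\log T$. The range of $T$ implies $\iota=\Theta(n)$ and $1\le q\le\iota$. For large enough $c'$, the number of calls is at most $\sqrt T\,(Nn)^{c'/2}\le T$. The failure event adds at most $1/(2N)$ to the expected suboptimality. ∎

### A.5 PROOF OF THEOREM 5

Use the binary MDPs and the behavior policy defined at the start of Appendix A.3, with $p=C=1$ and $D=10N$. Set $\theta^*_{i,b_i}=0$ and $\theta^*_{i,1-b_i}=\sigma_i$. Action $b_i$ then has value $1/2$, and the other actions have value $0$.

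Let $k=\lceil5\log(10T)\rceil$. The decoys are all vectors in $\{0,\pm1\}^{2D}$ with at most $k$ nonzero entries, listed in a fixed order before $\theta^*$. Thus $|\mathcal F|\le(4D+1)^k+1$, as required.

Condition on $b$, the data and the seed. This fixes the decoy run and leaves $\sigma$ uniform. For one of its queries, let $I$ be the set of contexts $i$ whose coordinate $(i,1-b_i)$ has positive weight. We show that $\theta^*$ strictly beats every decoy with probability at most $e^{-k/5}$.

If $|I|\le k$, the restriction of $\theta^*$ to these coordinates is a decoy with the same loss. We may therefore assume $|I|>k$.

*Likelihood queries.* The zero decoy has finite loss. The loss of $\theta^*$ is finite only if, for each $i\in I$, the sign $\sigma_i$ matches every positively weighted label at its coordinate. This has probability at most $2^{-k}$.

*Regression queries.* Merge the examples at coordinate $(i,1-b_i)$ into a total weight $w_i$ and a mean target $\bar y_i\in[-1,1]$. Changing this coordinate from $0$ to $\sigma_i$ lowers the loss by $w_ig_i$, where $g_i=2\bar y_i\sigma_i-1$.

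Let $I_0$ consist of the $k$ heaviest indices in $I$. Consider the decoy that agrees with $\theta^*$ on $\{i\in I_0:g_i>0\}$ and vanishes elsewhere. The truth beats this decoy only if
$$S=\sum_{i\in I_0}w_i\min(g_i,0)+\sum_{i\in I\setminus I_0}w_ig_i>0.$$

Put $s=1/(2\min_{i\in I_0}w_i)$. For $i\notin I_0$, the number $u=sw_i$ is at most $1/2$, so $\mathbb Ee^{ug_i}\le e^{-u+2u^2}\le1$. For $i\in I_0$, we have $sw_i\ge1/2$, and $g_i\le-1$ with probability at least $1/2$. By independence,
$$\Pr(S>0)\le\mathbb Ee^{sS}\le\Big(\frac{1+e^{-1/2}}2\Big)^k\le e^{-k/5}.$$

A union bound over the queries shows that the real run equals the decoy run with probability at least $9/10$. Each context is unseen with probability at least $9/10$, so the decoy run has average error probability at least $9/20$. The expected suboptimality, averaged over $(b,\sigma)$, is therefore at least
$$\frac12\Big(\frac9{20}-\frac1{10}\Big)>\frac16.$$
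Some choice of $(b,\sigma)$ attains this bound. ∎
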